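# The Sharp Dimensional Factor in the Density of Stably Solvable Linear Vector Semi-Infinite Problems

Claude

*Autonomous unpublished manuscript*

We consider linear vector problems with $N\ge2$ variables and a total of $m>N$ side-conditions and criteria, where $m=\infty$ is allowed. The coefficient vectors and one feasible point are assumed to lie in the unit ball. Every such weakly solvable problem is within $\varepsilon\le1$ of the centre of a ball of properly solvable problems with radius $c\,\kappa(N,m)\varepsilon^2$, where $\kappa$ is explicit. For all such $N,m$ and sufficiently small $\varepsilon$, an example shows that only the absolute constant $c$ can be improved.

## 0. Introduction

Todorov [1] proved that, with at least as many side-conditions as variables, every weakly solvable linear vector semi-infinite problem is a limit of problems that stay properly solvable under small perturbations. His theorem does not say how large these perturbations may be. We determine their best guaranteed size, with its exact dependence on the numbers of variables, side-conditions and criteria.

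We keep the setting of [1]. Let $T$ be a nonempty compact Hausdorff space. The space $\theta$ consists of the triples $\sigma=(B,b,P)$ with continuous $B:T\to R^N$, $b:T\to R$ and with $P=(p_1,\dots,p_l)\in(R^N)^l$. It is normed by

$$\|\sigma\|=\max_t\|B(t)\|+\max_t|b(t)|+\max_i\|p_i\|,$$

where vectors carry the Euclidean norm. The criteria $\langle p_i,x\rangle$ are minimized over

$$Z(\sigma)=\{x\in R^N:\langle B(t),x\rangle\le b(t)\text{ for all }t\in T\}.$$

**0.1. Definition.** $LW$, $LM$ and $LP$ are the sets of problems having, respectively, a weakly minimal point, a Pareto minimal point, and a properly minimal point in the sense of Geoffrion [2].

Theorem 2.4 of [1] states that $\emptyset\ne\operatorname{int}LP\subset LP\subset LM\subset LW\subset\overline{\operatorname{int}LP}$ when $|T|\ge N$. A quantitative version needs a choice of scale.

**0.2. Definition.** A problem $\sigma$ is *normalized* if the unit ball contains all $B(t)$, all $p_i$ and at least one point of $Z(\sigma)$.

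Every feasible problem becomes normalized when $B$, $b$ and $P$ are multiplied by suitable positive numbers. This does not affect solvability.

Put $m=|T|+l$, with $m=\infty$ for infinite $T$. For $m>N$ put $k=m-N$ and

$$\kappa(N,m)=\begin{cases}\dfrac1N\max\left\{1,\sqrt{\dfrac{k}{\log(eN/k)}}\right\},& N<m\le 2N,\\[3mm] \min\left\{1,\sqrt{\dfrac{\log(m/N)}{N}}\right\},& 2N<m\le\infty.\end{cases}$$

The letters $c,C$ denote positive absolute constants, which may change from line to line.

Our main result is Theorem 2.4. For $N\ge2$, $m>N$ and $\varepsilon\le1$, it finds a ball of radius $c\kappa\varepsilon^2$ in $LP$ with centre within $\varepsilon$ of any normalized $\sigma\in LW$. It also gives a normalized $\sigma\in LW$ near which, for small $\varepsilon$, not even $LW$ contains such a ball of radius greater than $C\kappa\varepsilon^2$.

In the borderline case $|T|=N$ of [1], the factor therefore has order $1/N$ for one criterion. It keeps this order up to $\log N$ criteria and reaches $1/\sqrt N$ at $N$ criteria. An estimate independent of $N$ holds precisely when $m$ grows at least exponentially in $N$.

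The distance to ill-posedness was introduced into linear programming by Renegar [3]. For a given scalar semi-infinite problem, Cánovas, López, Parra and Toledo [4] studied the distance to unsolvability through the convex hull that we use in Section 2. The closest estimates for perturbed problems that we know are the smoothed analyses [5, 6] of finite linear programs, in which the square of the perturbation size already appears. They use other norms and do not ensure that the perturbed problem is solvable. Their bounds also deteriorate as side-conditions are added.

Our contribution is the factor $\kappa$. It answers a geometric question: how large a ball can always be placed in the convex hull of $m$ given points of $R^N$, if each point may be moved by at most $1$? For coinciding points this is the classical approximation of a ball by polytopes. The order is then $\kappa(N,m)$ for $m\ge2N$ [7, 8, 9], and $\sqrt k/N$ for $m\le2N$ (Tikhomirov [10]). Theorem 1.6 gives the order $\kappa(N,m)$ for arbitrary points, which to our knowledge is new. In particular, coinciding points are not the worst case when $k\to\infty$ and $k=o(N)$. A worst case is a simplex with doubled vertices.

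## 1. Balls in the convex hull of displaced points

This section solves the geometric problem. Throughout it, $1\le N<m<\infty$.

We write $D^N$ for the closed unit ball, $\operatorname{co}$ for the convex hull and $\operatorname{inr}K$ for the largest radius of a ball in $K$. The orthogonal projection onto $E$ is $\Pi_E$. The Gaussian width of a set $S$ is $w(S)=\mathbb E\sup_{x\in S}\langle\xi,x\rangle$, where $\xi$ is a standard Gaussian vector.

We need five known results.

**1.1. Theorem.**

a) (Gordon [11].) *If $S$ is a nonempty closed subset of the unit sphere of $R^n$ and $\Gamma$ is a standard Gaussian $j\times n$ matrix, then $\mathbb E\min_{x\in S}\|\Gamma x\|\ge\sqrt{j/2}-w(S)$.*

b) (Bellec [12, Proposition 1].) *If $X$ is the convex hull of $M\ge2$ points of $D^n$ and $0<s\le1$, then $w(X\cap sD^n)\le4\sqrt{\max\{1,\log(4eMs^2)\}}$.*

c) ([7, 8, 9].) *The convex hull of $M\ge2n$ points of $D^n$ has inradius at most $C\sqrt{\log(M/n)/n}$.*

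d) (Garnaev and Gluskin [13].) *If $1\le k<n$, every subspace of $R^n$ of codimension at most $k$ contains $y\ne0$ with*
$$\|y\|_1\le C\max\{1,\sqrt{k/\log(en/k)}\}\,\|y\|.$$

e) (Bourgain–Tzafriri restricted invertibility, in the form of [14].) *If $\Pi$ is an orthogonal projection in $R^q$ of rank at least $q/2$, there is a set $J$ of at least $\lfloor q/8\rfloor$ coordinates such that $\|\Pi y\|\ge\|y\|/3$ for all $y$ supported on $J$.*

The next lemma is a form of the Carl–Pajor estimate [8].

**1.2. Lemma.** *Let $X=-X$ be the convex hull of $M\ge2$ points of $D^n$, and let $1\le j\le M$. There is a subspace $E$ of codimension at most $j$ such that $\|x\|\le C\sqrt{\log(eM/j)/j}$ for all $x\in X\cap E$.*

Proof. Put $s=K\sqrt{\log(eM/j)/j}$ with $K\ge1$, and let $S$ be the set of unit vectors in $s^{-1}X$. It suffices to find $E$ disjoint from $S$. We may assume $S\ne\emptyset$, so that $s\le1$. Theorem 1.1 b) gives
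$$w(S)\le4K^{-1}\sqrt{(2+\log(4K^2))\,j},$$
which is less than $\sqrt{j/2}$ for a large absolute $K$. By Theorem 1.1 a), the kernel of some $j\times n$ matrix misses $S$. ∎

We shall also use a standard consequence of the polar decomposition $A=U(A^*A)^{1/2}$. If $A$ is a linear map between Euclidean spaces of equal dimension, there is a linear isometry $U$ with

$$\|(A+tU)u\|\ge t\|u\|\qquad\text{for all }u\text{ and all }t>0.\tag{1}$$

**1.3. Proposition.** *Let $m\le2N$ and $a_1,\dots,a_m\in R^N$. There are $g_i\in D^N$ with $\operatorname{inr}\operatorname{co}\{a_i+g_i\}\ge c\,\kappa(N,m)$.*

Proof. Let $v_1,\dots,v_{N+1}$ be the vertices of a regular simplex inscribed in the unit sphere. Its inradius is $1/N$. For $i\le N+1$ write $a_i=z+Av_i$ with $A$ linear, and take $g_i=Uv_i$ with $U$ from (1). This gives inradius at least $1/N$, which settles the case $k\le2$.

For $k\ge3$ it remains to obtain the radius $c/(N\delta)$, where
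$$\delta=\sqrt{\log(eN/k)/k}.$$
Note that $k\delta\le\sqrt N$, since $x\log(e/x)\le1$ on $(0,1]$. Put $h=k-1$ and $j=\lfloor h/2\rfloor\ge k/4$.

*Step 1. Choice of weights.* We use a regularized form of Lewis's change of density [15]; similar weights occur in [16]. Choose an $m\times h$ matrix $Y$ with independent columns, each column $z$ satisfying $\sum z_i=0$ and $\sum z_ia_i=0$. For positive $\lambda_i$ with sum $1$, put $\Lambda=\operatorname{diag}(\lambda_i)$ and
$$\Phi(\lambda)=\log\det(Y^{\top}\Lambda^{-1}Y)-\frac hm\sum_i\log\lambda_i .$$
The first term is at least $\log\det(Y^\top Y)$. Hence $\Phi$ tends to $+\infty$ at the boundary of the simplex and has a minimizer $\lambda$.

Let $F$ be the range of $\Lambda^{-1/2}Y$ and put $\tau_i=\|\Pi_Fe_i\|^2$, so that $\sum\tau_i=h$. Differentiation gives $\partial_i\Phi=-(\tau_i+h/m)/\lambda_i$. These derivatives are equal at the minimizer, so $\tau_i+h/m=2h\lambda_i$. Therefore

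$$\lambda_i\ge\frac1{2m},\qquad \tau_i\le2h\lambda_i.\tag{2}$$

*Step 2. The displacements.* Translate the points so that $\sum\lambda_ia_i=0$. The vector $\omega=(\sqrt{\lambda_i})_i$ is orthogonal to $F$, so $E=(F+R\omega)^\perp$ has dimension $N$. The formula $(A_0u)_i=\sqrt{\lambda_i}\langle a_i,u\rangle$ defines a map $A_0:R^N\to E$. By (1) there is an isometry $U:R^N\to E$ such that $A_1=A_0+U/\sqrt{8m}$ satisfies $\|A_1^{-1}\|\le\sqrt{8m}$.

By (2), the vectors
$$x_i=\frac{A_1^{-1}\Pi_Ee_i}{4m\sqrt{\lambda_i}}\in R^N,\qquad f_i=\frac{\Pi_Fe_i}{\sqrt{2h\lambda_i}}\in F$$
have norm at most $1$. Let $X$ be the convex hull of the $\pm x_i$ and the signed coordinate vectors of $R^N$. Then $X\supset N^{-1/2}D^N$. Let $X'=\operatorname{co}\{\pm f_i\}$.

Lemma 1.2 with $M=4m$ gives subspaces $E_0\subset R^N$ and $F_0\subset F$, each of codimension at most $j$, such that

$$\text{all vectors of }X\cap E_0\text{ and of }X'\cap F_0\text{ have norm at most }C\delta.\tag{3}$$

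Since $\dim F_0\ge j\ge\dim E_0^\perp$, there is a linear map $W:R^N\to F_0$ that vanishes on $E_0$ and is isometric on $E_0^\perp$. Define $g_i$ by
$$\sqrt{\lambda_i}\,\langle g_i,u\rangle=\frac{(Uu)_i}{\sqrt{8m}}+\frac{(Wu)_i}{\sqrt{8h}}\qquad(u\in R^N).$$
We have $|(Uu)_i|\le\|u\|$ and $|(Wu)_i|\le\sqrt{\tau_i}\|u\|$. Thus (2) gives $\|g_i\|\le\frac12+\frac12=1$.

*Step 3. The support function.* Fix a unit vector $u$. Put $y_i=\langle a_i+g_i,u\rangle$ and $r=\sum\lambda_i|y_i|$. Then
$$\sum_i\sqrt{\lambda_i}\,y_ie_i=A_1u+Wu/\sqrt{8h}.$$
This vector is orthogonal to $\omega$, so $\sum\lambda_iy_i=0$ and $\max y_i\ge r/2$. Projecting it onto $E$ and onto $F$, we get
$$u=4m\sum_i\lambda_iy_ix_i\in4mrX,\qquad Wu=4h\sum_i\lambda_iy_if_i\in4hrX'.$$

Write $u=u_0+u_1$ with $u_0\in E_0$ and $u_1\perp E_0$. By (3),
$$\|u_1\|=\|Wu\|\le Ckr\delta\le Cr\sqrt N.$$
Hence $u_1\in CNrX$, and so $u_0=u-u_1\in CNrX$ with a larger constant. A second use of (3) gives $\|u_0\|\le CNr\delta$. Consequently
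$$1\le\|u_0\|+\|u_1\|\le CNr\delta.$$
The support function of $\operatorname{co}\{a_i+g_i\}$ is therefore at least $c/(N\delta)$ at every unit vector. ∎

For larger $m$ we use Gaussian displacements, as Gluskin [9] did for coinciding points. The standard tail bounds, net bounds and the Sauer–Shelah lemma used below can be found in [17].

**1.4. Proposition.** *The conclusion of Proposition 1.3 also holds for $m>2N$.*

Proof. Let $\beta$ be the largest even integer not exceeding $\min\{m/N,e^N\}$. Then $\beta^2\ge\min\{m/N,e^N\}$, so it suffices to obtain the radius $c\sqrt{\log\beta/N}$. Discard points so that $m=\beta N$. If $\beta$ is below a fixed constant, Proposition 1.3 applied to $2N$ points is enough. We may thus assume that $\beta$ is large.

After rescaling, we must obtain the radius $c\sqrt{\log\beta}$ with displacements of length at most $6\sqrt N$. A preliminary displacement of length at most $1$ makes the points distinct. Translate them so that $\sum a_i=0$.

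Let $\mathcal I$ be the family of sets of $m/2$ indices whose points are cut off by an affine half-space. The Sauer–Shelah lemma gives
$$|\mathcal I|\le(em/(N+1))^{N+1}\le(e\beta)^{2N}.$$
Put $p=\beta^{-1/2}$, and let $t$ be the level that a standard normal variable exceeds with probability $p$. For large $\beta$ we have $t\ge\frac12\sqrt{\log\beta}$. Take a $(\sqrt p/7)$-net $V$ of the unit sphere with $|V|\le(21/\sqrt p)^N$.

For independent standard Gaussian vectors $\xi_1,\dots,\xi_m$, consider the following events.

1) $\|\xi_i\|\le5\sqrt N$ for all $i$.

2) $\sum_i\langle\xi_i,u\rangle^2\le9m\|u\|^2$ for all $u$.

3) For all $I\in\mathcal I$ and $v\in V$, more than $pm/4$ indices $i\in I$ satisfy $\langle\xi_i,v\rangle\ge t$.

The first fails with probability at most $me^{-8N}\le e^{-7}$, and the second with probability at most $e^{-m/2}$. By Chernoff's inequality, the third fails with probability at most
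$$|\mathcal I|\,|V|\,e^{-pm/16}\le\left(21e^2\beta^{9/4}e^{-\sqrt\beta/16}\right)^N.$$
For large $\beta$ we can therefore fix vectors for which all three hold.

Let $u$ be a unit vector for which the numbers $\langle a_i,u\rangle$ are distinct. Such vectors are dense in the sphere. Let $I\in\mathcal I$ index the $m/2$ largest of these numbers, and let $\mu$ be their mean. The other half has mean $-\mu$, so $\langle a_i,u\rangle\ge-\mu$ for every $i\in I$.

Choose $v\in V$ nearest to $u$. By 2), at most $9pm/49<pm/4$ indices satisfy $|\langle\xi_i,u-v\rangle|>1$. By 3), some $i\in I$ thus has $\langle\xi_i,u\rangle\ge t-1$, and
$$\max_i\langle a_i+\xi_i,u\rangle\ge-\mu+t-1.$$
On the other hand, averaging over $I$ and using 2) gives
$$\max_i\langle a_i+\xi_i,u\rangle\ge\mu-3\sqrt2.$$
Adding the two inequalities eliminates $\mu$. The maximum is at least $(t-6)/2\ge c\sqrt{\log\beta}$, and by continuity this holds for all unit $u$. ∎

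We now construct points for which these estimates are attained.

**1.5. Proposition.** *There are $a_1,\dots,a_m\in D^N$ such that, for all $\varepsilon>0$ and $g_i\in\varepsilon D^N$,*
$$\operatorname{inr}\operatorname{co}\{a_i+g_i\}\le C\kappa(N,m)\,\varepsilon+4\sqrt N\,\varepsilon^2 .$$
*If $k>N/40$, the last term may be omitted.*

Proof. If $k>N/40$, take all $a_i=0$. The inradius is at most $\varepsilon$, and Theorem 1.1 c) with $M=\max\{m,2N\}$ gives the assertion.

Let $k\le N/40$. Put $q=\lceil m/2\rceil$ and $d=N-q+1$. Then
$$N/2\le q\le N,\qquad 0\le q-d\le k\le q/20.$$
Write $R^N=R^{q-1}\times R^d$. Let $v_1,\dots,v_{q-1}$ be the coordinate vectors of $R^{q-1}$, and let $v_q=0$. Place two points at each $(v_j,0)$, except that for odd $m$ the last group has one point.

*Step 1. Reduction to a sum of segments.* Suppose the displaced hull contains a ball with centre $(z,z')$ and radius $r$. Represent any point $(z,y)$ of the hull as a convex combination of the displaced points, and let $\lambda'_j$ be the total weight of group $j$. Then $\|\sum\lambda_j'v_j-z\|\le\varepsilon$.

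Fix such group weights $\lambda$ for the centre. The first $q-1$ coordinates of $\lambda'-\lambda$ form a vector of length at most $2\varepsilon$, and all $q$ coordinates sum to zero. Hence $\|\lambda'-\lambda\|_1\le4\sqrt q\,\varepsilon$.

Let $g_j^\pm$ be the $R^d$-components of the displacements in group $j$, taken equal for a single point. Since $y\in\sum\lambda_j'[g_j^-,g_j^+]$, the point $y$ is within $4\sqrt q\,\varepsilon^2$ of the fixed set $\sum\lambda_j[g_j^-,g_j^+]$. This applies to every $y\in z'+rD^d$.

Let $G$ be the $q\times d$ matrix with rows $\lambda_j(g_j^+-g_j^-)/2$. Comparison of widths gives

$$r\le\|Gu\|_1+4\sqrt q\,\varepsilon^2\qquad\text{for every unit }u\in R^d.\tag{4}$$

*Step 2. A direction of small width.* We need a unit $u$ with $\|Gu\|_1\le C\kappa(N,m)\varepsilon$, so we may assume that $G$ is injective. The sum of the singular values of $G$ is at most the sum of the lengths of its rows, which is at most $\varepsilon$. Thus at most $q/4$ singular values exceed $4\varepsilon/q$.

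Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors for the remaining singular values. Its rank is at least $d-q/4\ge q/2$, and
$$\|\Pi Gu\|\le4\varepsilon\|u\|/q .$$
Choose $J$ by Theorem 1.1 e). As $q\ge20k$, we have $|J|\ge q/16>k$ and $|J|\ge N/32$.

The vectors in the range of $G$ that are supported on $J$ form a subspace of $R^J$ of codimension at most $q-d\le k$. By Theorem 1.1 d), it contains $y=Gu$ with $\|u\|=1$ and $\|y\|_1\le CN\kappa(N,m)\|y\|$. Moreover,
$$\|y\|\le3\|\Pi y\|\le12\varepsilon/q .$$
Hence $\|Gu\|_1\le C\kappa(N,m)\varepsilon$, and (4) gives the assertion. ∎

**1.6. Theorem.** *For all integers $1\le N<m$,*
$$c\,\kappa(N,m)\le\inf_{a_1,\dots,a_m\in R^N}\ \sup_{g_1,\dots,g_m\in D^N}\operatorname{inr}\operatorname{co}\{a_i+g_i\}\le C\,\kappa(N,m).$$

Proof. Propositions 1.3 and 1.4 give the lower bound. For the upper bound, divide the points of Proposition 1.5 by $\varepsilon$ and let $\varepsilon\to0$. ∎

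## 2. Balls in the solvability sets

We return to optimization and again allow $m=\infty$. Let $S$ be the disjoint union of $T$ and the $l$ indices of the criteria. A problem $\sigma$ defines a continuous map $a:S\to R^N$, equal to $B$ on $T$ and to $p_i$ at the $i$-th criterion. Put $H(\sigma)=\operatorname{co}a(S)$. This is a compact convex set.

The following criterion is a variant of [1, Proposition 1.3] and, for $l=1$, of the criteria in [4].

**2.1. Proposition.**

1) *If $\sigma\in LW$, then $0\in H(\sigma)$.*

2) *If $LW$ contains the open ball with centre $\sigma$ and radius $\rho>0$, then $H(\sigma)\supset(\rho/2)D^N$.*

3) *If $Z(\sigma)\ne\emptyset$ and $0\in\operatorname{int}H(\sigma)$, then $\sigma\in LP$.*

Proof. 1) Otherwise some $u$ satisfies $\langle a(s),u\rangle<0$ for all $s\in S$. Adding $u$ to a feasible point preserves feasibility and strictly improves every criterion.

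2) Subtracting $v$ from all $B(t)$ and all $p_i$ moves $\sigma$ by $2\|v\|$. By 1), $v\in H(\sigma)$ whenever $\|v\|<\rho/2$, and $H(\sigma)$ is closed.

3) Let $K_P$ and $K_B$ be the convex cones generated by the $p_i$ and by $B(T)$. Their sum is $R^N$. By [18, Theorem 6.6 and Corollary 6.6.2], the relative interior of $K_P$ consists of the combinations with all coefficients positive, and $0\in\operatorname{ri}K_P+\operatorname{ri}K_B$. So there is $p=\sum\alpha_ip_i$ with all $\alpha_i>0$ and $-p\in\operatorname{ri}K_B$.

Let $V=\operatorname{span}B(T)$. Then $p\in V$ and $Z(\sigma)=(Z(\sigma)\cap V)+V^\perp$. Suppose $0\ne u\in V$ and $\langle B(t),u\rangle\le0$ on $T$. For small $\delta>0$ we have $-p+\delta u\in K_B$, whence $\langle p,u\rangle\ge\delta\|u\|^2>0$.

The sublevel sets of $\langle p,\cdot\rangle$ in $Z(\sigma)\cap V$ therefore have no recession direction and are compact. Thus $\langle p,\cdot\rangle$ attains its minimum on $Z(\sigma)$. A minimizer of a strictly positive combination of the criteria is properly minimal [2]. ∎

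By 2), $LW$ contains no ball when $m\le N$. From now on let $m>N\ge2$, and write $\kappa=\kappa(N,m)$.

**2.2. Proposition.** *Let $\sigma\in LW$ and $a(S)\subset D^N$. Suppose $Z(\sigma)$ contains a point $x_0$ with $\|x_0\|\le M$, where $M\ge1$. For every $0<\varepsilon\le1$, the set $LP$ contains an open ball of radius $c\kappa\varepsilon^2/M^2$ whose centre is within $\varepsilon$ of $\sigma$.*

Proof. Put $\eta=\varepsilon/(13M)$. If $S$ is finite, let $S_0=S$. Otherwise let $S_0\subset S$ be finite with at least $Ne^N$ points. In both cases $\kappa(N,|S_0|)=\kappa$.

Apply Theorem 1.6 to the points $a(s)/\eta$, $s\in S_0$. Extend the displacements to $S$ by Tietze's theorem, followed by radial retraction onto the ball. We obtain a continuous $g:S\to\eta D^N$ such that
$$H_1=\operatorname{co}(a+g)(S)\supset z_1+c_1\kappa\eta D^N$$
for some $z_1$ and an absolute $c_1\in(0,1]$. Here $\|z_1\|\le2$.

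By Proposition 2.1, $H_1$ also contains a point $z_0$ with $\|z_0\|\le\eta$. Put $z=(1-\eta)z_0+\eta z_1$. Then $\|z\|\le3\eta$, and by convexity $H_1\supset z+c_1\kappa\eta^2D^N$.

Define $\sigma'$ by $a'=a+g-z$ and $b'=b+5M\eta$. Then
$$\|\sigma'-\sigma\|\le4\eta+5M\eta+4\eta\le\varepsilon,\qquad H(\sigma')\supset c_1\kappa\eta^2D^N.$$
Let $\|\sigma''-\sigma'\|<c_1\kappa\eta^2$. The support function of $H(\sigma'')$ is positive on the unit sphere, so $0\in\operatorname{int}H(\sigma'')$. Also, for every $t\in T$,
$$\langle B''(t),x_0\rangle-b''(t)\le4M\eta-5M\eta+M\|\sigma''-\sigma'\|<0 .$$
Proposition 2.1 now gives $\sigma''\in LP$. ∎

**2.3. Example.** Let $S'$ be $S$ without the index of the first criterion. If $T$ is finite, let $y_s\in D^{N-1}$, $s\in S'$, be the points given by Proposition 1.5 for the pair $(N-1,m-1)$. If $T$ is infinite, put all $y_s=0$. Define $\sigma^*$ by
$$p_1=0,\qquad a(s)=\tfrac12(1,y_s)\quad(s\in S'),\qquad b\equiv1 .$$
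The origin is feasible, and it is weakly minimal because the first criterion is constant. So $\sigma^*$ is a normalized problem in $LW$.

We can now prove the main result.

**2.4. Theorem.** *There are absolute constants $c,C>0$ such that the following holds for every nonempty compact Hausdorff space $T$, every $l\ge1$ and every $N\ge2$ with $m=|T|+l>N$.*

a) *If $\sigma\in LW$ is normalized and $0<\varepsilon\le1$, then $LP$ contains an open ball of radius $c\,\kappa(N,m)\,\varepsilon^2$ whose centre is within $\varepsilon$ of $\sigma$.*

b) *Let $0<\varepsilon\le1/8$ if $m\ge2N$, and $0<\varepsilon\le N^{-3/2}/8$ if $m<2N$. Then every open ball contained in $LW$ whose centre is within $\varepsilon$ of $\sigma^*$ has radius at most $C\,\kappa(N,m)\,\varepsilon^2$.*

Proof. Part a) is Proposition 2.2 with $M=1$.

For b), let the ball have centre $\sigma'$ and radius $\rho>0$. For $s\in S'$, the vector $a'(s)-p_1'$ is within $2\varepsilon$ of $\frac12(1,y_s)$. Since $\varepsilon\le1/8$, we can write
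$$a'(s)-p_1'=\mu_s(1,y_s'),\qquad\mu_s\ge\tfrac14,\qquad\|y_s'-y_s\|\le16\varepsilon .$$
Write $-p_1'=(\alpha,z)\in R\times R^{N-1}$, so that $|\alpha|\le\varepsilon$. By Proposition 2.1,
$$(\alpha,z)+\tfrac\rho2D^N\subset H(\sigma')-p_1'\subset\operatorname{cone}\{(1,y_s'):s\in S'\}.$$
This forces $\alpha\ge\rho/2>0$. The section of this convex cone at first coordinate $\alpha$ is $\alpha\operatorname{co}\{y'_s\}$, and it contains $z+\frac\rho2D^{N-1}$. Hence
$$\rho\le2\varepsilon\operatorname{inr}\operatorname{co}\{y_s':s\in S'\}.$$

If $T$ is infinite, this inradius is at most $16\varepsilon$ and $\kappa=1$, so we are done.

If $T$ is finite, the definition of $\kappa$ gives $\kappa(N-1,m-1)\le C\kappa(N,m)$. Proposition 1.5 then yields
$$\rho\le C\kappa\varepsilon^2+C\sqrt N\,\varepsilon^3 .$$
For $m\ge2N$ the last term is absent. For $m<2N$ it is absorbed by the first, because $\sqrt N\varepsilon\le1/N\le\kappa$. ∎

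Part a) concerns the smallest of the three solvability sets and part b) the largest. The order $\kappa(N,m)\varepsilon^2$ is therefore the same for properly minimal, minimal and weakly minimal points. Sharpness is asserted for normalized problems and in the stated range of $\varepsilon$. We do not claim that the dependence on $M$ in Proposition 2.2 is optimal.
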